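# Additive projection pursuit recovers the optimal transport map with a near-optimal number of projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based methods approach a high-dimensional optimal transport map (OTM) through a sequence of one-dimensional problems. Meng et al. proposed using the most informative direction in every iteration, and suggested that a number of iterations of order $d$ leads to the OTM. We prove guarantees of this kind for a variant that adds one-dimensional potentials instead of composing one-dimensional maps. Its iterates converge in $L^2$ to the OTM for every absolutely continuous source and every target, assuming only finite second moments. From a Gaussian source, and for any target with second moment $O(d)$, it matches all one-dimensional marginals to accuracy $\varepsilon$ within $O(d/\varepsilon^2)$ iterations. This count is optimal up to a factor $\log^2(1/\varepsilon)$ among procedures that see the target through finite-precision projections, even when the directions are chosen with full knowledge of the target. When the optimal potential is a superposition of ridge functions, the map converges at a dimension-free rate, and early stopping is minimax optimal up to logarithms.

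## 1 Introduction

The optimal transport map (OTM) is the canonical way to turn one distribution into another. It serves this purpose in generative modeling, domain adaptation and color transfer. On the line it is obtained by sorting. A popular family of algorithms in $\mathbb R^d$ therefore works one projection at a time: choose a direction, move the source along it until the projected distributions agree, and repeat [2].

Meng et al. [1] pointed out that no theory indicated how many iterations $K$ such methods need. Their projection pursuit Monge map (PPMM) replaces the random direction by the most informative one. Their work raises three questions. Can a projection-based method converge to the OTM itself? What is the right order of $K$? Do informative directions provably help?

Theorem 3 of [1] asserts convergence to the OTM with $K$ of order $d$. Its argument follows the leading eigenvalue of a matrix built from covariances. That matrix can vanish for two different distributions, and it carries no information on the optimality of the coupling. The questions are therefore not settled there.

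Other analyses of projection-based methods concern the transported distribution. They cover Gaussian targets [2, 3, 5], or assume that the iterates avoid spurious critical points [4]. The recent rates in [6] are unconditional for Gaussian and elliptical pairs with an isotropic target. The map produced by the sliced flow is in general not optimal [5]. The projection-guided assignment solver of [7] reaches pairwise stability, which implies optimality only under additional conditions.

**An illustrative example.** Between centered Gaussians, two projection steps along $\theta$ and $\xi$ give the linear map $(I+a\theta\theta^\top)(I+b\xi\xi^\top)$. If $ab\neq0$, this matrix is symmetric only when $\theta$ and $\xi$ are parallel or orthogonal. So optimality is typically lost in the second iteration.

Now observe that a step along $\theta$ has the form $x\mapsto\arg\min_y\{\frac12|x-y|^2+\psi(\theta\cdot y)\}$. Instead of composing such maps, we place all the functions $\psi$ inside one minimization:
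$$
x\mapsto \arg\min_y\Big\{\tfrac12|x-y|^2+\sum_{j}\psi_j(\theta_j\cdot y)\Big\}.
$$
This map is the gradient of a convex function, whatever the $\psi_j$ are. The sum is the model of projection pursuit regression [14]. It remains to choose its terms so that the image distribution approaches the target.

**Our contributions.** We obtain each new term from the difference of two projected distribution functions, and prove the following.

1. The algorithm converges to the OTM under the hypotheses of Brenier's theorem alone. From a standard Gaussian source it needs $O(W_2^2/\varepsilon^2)$ iterations, with an absolute constant, until no direction has discrepancy above $\varepsilon$ (Theorem 2).
2. The resulting order $d/\varepsilon^2$ cannot be improved, up to logarithms of $1/\varepsilon$, by any procedure based on finite-precision projections (Theorem 3). With uninformed directions, exponentially many projections are needed (Section 4).
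3. For potentials of bounded ridge norm, the error of the map decays at a dimension-free rate (Theorem 4). For Lipschitz maps of this kind and $n$ observations, early stopping attains the minimax squared error $\sqrt{d/n}$ up to logarithms (Theorem 5).

To our knowledge, this is the first iterative projection method proved to converge to the OTM for general distributions. We make no claim about the original PPMM iteration.

The algorithm is an ascent method for the Kantorovich semi-dual, like those in [8, 9, 10, 11]. Sliced potentials were used as features for predicting a full potential in [12]. The greedy recursion goes back to Jones [15], and our rescaling step is adapted from Gao and Petrova [16]. These tools become applicable because the unregularized semi-dual is smooth along ridge functions, with a constant that depends only on the source (Theorem 1).

## 2 Problem setup and methodology

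**Optimal transport map.** Throughout, $d\ge2$, and $\mu,\nu$ are probability measures on $\mathbb R^d$ with finite second moments. The source $\mu$ has a density $p$, and $X\sim\mu$. By Brenier's theorem [22], the optimal plan for the quadratic cost is unique and is induced by a map $T$. This is the only gradient of a convex function with $T_\#\mu=\nu$. We write $W^2=E|X-T(X)|^2$ and $\langle u,\rho\rangle=\int u\,d\rho$. The letters $c,C$ denote positive universal constants.

Fix a closed set $\mathcal Y$ with $\nu(\mathcal Y)=1$, for example $\mathbb R^d$ or the support of $\nu$. Let $\mathcal P_2(\mathcal Y)$ denote the probability measures on $\mathcal Y$ with finite second moment.

**Discrepancy along a direction.** Let $F_{\rho,\theta}(t)=\rho\{y:\theta\cdot y\le t\}$. Our projection index is the Cramér distance
$$
D_\theta(\rho,\rho')=\|F_{\rho,\theta}-F_{\rho',\theta}\|_{L^2(\mathbb R)},\qquad D(\rho,\rho')=\sup_{|\theta|=1}D_\theta(\rho,\rho').
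$$
We use two elementary facts. If real random variables $U,U'$ have distribution functions $F,F'$, then
$$
\|F-F'\|_2^2\le\|F-F'\|_1\le E|U-U'|. \tag{1}
$$
If $\psi'\in L^2(\mathbb R)$ and $\rho,\rho'$ have first moments, Fubini's theorem gives
$$
\int\psi(\theta\cdot y)\,d(\rho-\rho')(y)=\int\psi'\,(F_{\rho',\theta}-F_{\rho,\theta})\,dt. \tag{2}
$$
No moments are needed in (2) when $\psi'\in L^1(\mathbb R)$.

The corresponding distance between maps is
$$
e(S,S')=\sup\big\{E|\psi(\theta\cdot S(X))-\psi(\theta\cdot S'(X))|:\ |\theta|=1,\ \|\psi'\|_2\le1\big\}.
$$
For example, any coordinate of $S$ and the same coordinate of $S'$, clipped to $[-r,r]$, differ by at most $\sqrt{2r}\,e(S,S')$ in $L^1(\mu)$.

**Additive potentials.** For a Borel function $u:\mathcal Y\to\mathbb R$, let the *ridge norm* $\|u\|_R$ be the least $B$ such that
$$
|\langle u,\rho-\rho'\rangle|\le B\,D(\rho,\rho')\quad\text{for all }\rho,\rho'\in\mathcal P_2(\mathcal Y).
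$$
This is a seminorm of Barron type [23]. By (2), the function $\sum_j\psi_j(\theta_j\cdot y)$ has ridge norm at most $\sum_j\|\psi_j'\|_2$. The same holds for integrals of ridge functions.

We call $u$ a *potential* if $\|u\|_R<\infty$. Testing with point masses gives $|u(y)-u(y')|\le\|u\|_R|y-y'|^{1/2}$. Hence the minimum in
$$
u^c(x)=\min_{y\in\mathcal Y}\big\{\tfrac12|x-y|^2+u(y)\big\} \tag{3}
$$
is attained, and minimizers grow at most linearly in $x$. Every minimizer is a subgradient of the finite convex function
$$
f_u(x)=\tfrac12|x|^2-u^c(x)=\max_{y\in\mathcal Y}\{x\cdot y-\tfrac12|y|^2-u(y)\}.
$$
So the minimizer is unique almost everywhere and equals $T_u:=\nabla f_u$. Thus $T_u$ is the OTM from $\mu$ to $\rho_u:=(T_u)_\#\mu$. The semi-dual objective is the concave function
$$
J(u)=\langle u^c,\mu\rangle-\langle u,\nu\rangle .
$$
It satisfies $J(0)\ge0$ and $J(u)\le W^2/2$.

**Additive projection pursuit algorithm.** We abbreviate $T_k=T_{u_k}$ and $\rho_k=\rho_{u_k}$.

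> **Algorithm 1.** Set $u_0=0$. For $k=0,1,2,\dots$:
>
> (a) Choose a unit vector $\theta_k$ and put $\Delta_k=D_{\theta_k}(\rho_k,\nu)$.
>
> (b) Put $\psi_k(t)=\int_0^t(F_{\nu,\theta_k}-F_{\rho_k,\theta_k})$ and $v_k(y)=\psi_k(\theta_k\cdot y)$.
>
> (c) Let $\eta_k$ be the largest $\eta\ge0$ with $J(u_k+\eta v_k)\ge J(u_k)+\eta\Delta_k^2/2$. If $\Delta_k=0$, take $\eta_k=0$.
>
> (d) Put $u_{k+1}=\beta_k(u_k+\eta_kv_k)$, where $\beta_k$ is the largest maximizer of $\beta\mapsto J(\beta(u_k+\eta_kv_k))$ on $[0,1]$.

For $\kappa\in(0,1]$, we call the directions *$\kappa$-informative* if $\Delta_k\ge\kappa D(\rho_k,\nu)$ for all $k$. Steps (b)–(d) use $\nu$ only through its projections on the directions chosen so far.

**Computational cost.** Suppose that $\nu$ is supported on $n$ points and that $\mathcal Y$ is this set. A potential is then a vector of $n$ numbers. One evaluation of $T_u$ costs $O(nd)$, and step (b) requires a single sort. The weights of $\rho_k$ and the values of $J$ are expectations under $\mu$.

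Our theorems count iterations. They treat these expectations, the minimization (3) and the direction search as available operations. The search is nonconvex, and so is (3) for general $\mathcal Y$. We do not claim a polynomial running time.

## 3 Theoretical results

**Smoothness along ridge functions.** The constants depend on the source through
$$
M=M(\mu)=\sup_{|\theta|=1}\int_{\theta^\perp}\operatorname*{ess\,sup}_{s\in\mathbb R}\,p(z+s\theta)\,dz .
$$
For $N(0,\sigma^2I_d)$ we have $M=1/(\sigma\sqrt{2\pi})$ in every dimension. This value is also an upper bound for any mixture of translates of that Gaussian. Every bounded density with bounded support has $M<\infty$.

**Theorem 1.** *Suppose $M<\infty$. For all potentials $u,v$,*
$$
0\le J(u)+\langle v,\rho_u-\nu\rangle-J(u+v)\le\frac M2\|v\|_R^2,
\qquad
e(T_u,T)^2\le4M\Big(\frac{W^2}2-J(u)\Big).
$$

Bounding the error of a map by a duality gap is standard for smooth potentials [13, 17]. For estimates in fixed dimension that need no regularity of the target, see [18, 19]. The convexity estimate of [18] has the sixth power of $W_2$ and a dimensional constant. Using the weaker distance $D$ gives the second power and the constant $M$.

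**Convergence to the optimal transport map.**

**Theorem 2.** *The iterates of Algorithm 1 have the following properties.*

*(a) $T_k$ is the OTM from $\mu$ to $\rho_k$, and $E|X-T_k(X)|^2\le2J(u_k)\le W^2$.*

*(b) If the directions are $\kappa$-informative, then $T_k\to T$ in $L^2(\mu)$ and $2J(u_k)\uparrow W^2$. The same holds almost surely for independent uniform directions. Here $M$ may be infinite.*

*(c) If $M<\infty$, then $\sum_k\Delta_k^2\le MW^2$ for any directions. In particular, $\kappa$-informative directions give $D(\rho_K,\nu)\le\varepsilon$ for some*
$$
K\le\frac{MW^2}{\kappa^2\varepsilon^2}.
$$

If $\mu=N(0,I_d)$ and $\int|y|^2d\nu\le d$, then $W^2\le2d$. The most informative directions then need at most $d/\varepsilon^2$ iterations. The target may be discrete, singular or multimodal.

**Optimal order of the number of projections.** Let $\mu=N(0,I_d)$, and let $\mathbb B$ be the centered ball of radius $\sqrt d$. A *projection procedure* with a finite dictionary $\Theta$ of unit vectors runs for at most $K$ steps.

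In step $k$, a selector who knows $\nu$ and the past either stops or names a direction $\theta_k\in\Theta$. A distribution function $H_k$ with $\|H_k-F_{\nu,\theta_k}\|_2\le\varepsilon/4$ is then reported. The output map $\widehat T$ is an arbitrary function of the transcript $(\theta_k,H_k)_k$.

The procedure is *$\varepsilon$-accurate* if $D(\widehat T_\#\mu,\nu)\le\varepsilon$ for every $\nu$ on $\mathbb B$ and all admissible reports. The model allows any rule for choosing directions, any way of combining the one-dimensional information, and unlimited computation. Finite precision is necessary, since otherwise the selector could encode $\nu$ in the digits of one direction.

**Theorem 3.** *There is a universal $\varepsilon_0>0$ such that the following holds whenever $d^{-1/2}\le\varepsilon\le\varepsilon_0$.*

*(a) There is an $\varepsilon$-accurate procedure with $K\le5d/\varepsilon^2$ and $\log|\Theta|\le Cd\log(1/\varepsilon)$. It is Algorithm 1 run on the reports, with $\eta_k=1/M$ and $\beta_k=1$.*

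*(b) Every $\varepsilon$-accurate procedure satisfies*
$$
K\,(d+\log|\Theta|)\ge\frac{c\,d^2}{\varepsilon^2\log(1/\varepsilon)} .
$$
*In particular, every dictionary of the size in (a) requires $K\ge c\,d/(\varepsilon^2\log^2(1/\varepsilon))$.*

Part (b) rests on a lower bound for the metric entropy of $D$ (Lemma 5). Its proof uses Riesz products and a bound on the set of large Fourier coefficients, in the spirit of Chang's lemma [20]. For the related subspace sketch problem, a lower bound of about $d/\varepsilon^2$ bits appears in [21]. Here we need about $d^2/\varepsilon^2$ bits.

**Accuracy of the map.** In high dimension, a small value of $D(\rho_k,\nu)$ does not by itself give a dimension-free bound on $T_k-T$. It does when the optimal potential has moderate ridge norm. The algorithm does not need to know this norm.

**Assumption 1.** $M<\infty$, and $T=T_h$ holds $\mu$-almost everywhere for a potential $h$ with $\|h\|_R\le B$, where $B>0$.

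**Theorem 4.** *Suppose that $M<\infty$ and that the directions are $\kappa$-informative. For every potential $h$ and every $k\ge1$,*
$$
J(h)-J(u_k)\le\frac{2M\|h\|_R^2}{\kappa^2k}.
$$
*Under Assumption 1, it follows that*
$$
W^2-2J(u_k)\le\frac{4MB^2}{\kappa^2k},\qquad e(T_k,T)\le\frac{3MB}{\kappa\sqrt k}.
$$
*If in addition $T_h$ is $L$-Lipschitz on $\mathbb R^d$, then $\|T_k-T\|_{L^2(\mu)}^2\le2LB\,D(\rho_k,\nu)$.*

**Estimation from a sample.** As in generative modeling, let the source be known and the target be observed through a sample. The set $\mathcal Y$ must still contain the support of $\nu$. We stop once the discrepancy reaches the noise level.

**Theorem 5.** *(a) Suppose Assumption 1 holds, and let $\hat\nu\in\mathcal P_2(\mathcal Y)$ satisfy $D(\hat\nu,\nu)\le\varepsilon/4$. Run Algorithm 1 with target $\hat\nu$ and $\kappa$-informative directions, and stop at the first $K$ with $\Delta_K\le\varepsilon$. Put $\Lambda=1+\log(1+2MB/\varepsilon)$ and $r=3B\Lambda\varepsilon/\kappa$. Then*
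$$
K\le\frac{5MB\Lambda}{\kappa\varepsilon},\qquad\big|E|X-T_K(X)|^2-W^2\big|\le r,\qquad e(T_K,T)^2\le4Mr .
$$
*If $T_h$ is $L$-Lipschitz on $\mathbb R^d$, then also $\|T_K-T\|^2_{L^2(\mu)}\le2Lr$.*

*(b) Let $\mu=N(0,I_d)$ and $\mathcal Y=\mathbb R^d$. Let $\mathcal C$ be the class of targets $\rho_h$ with $\|h\|_R\le1$ and $T_h$ 2-Lipschitz. Suppose that $d\ge C$ and $d\le n\le e^{cd}$, and that $n$ independent points are drawn from $\nu\in\mathcal C$. Take $\hat\nu$ to be their empirical measure, $\kappa=1/2$ and $\varepsilon=C\sqrt{d\log n/n}$. Then, with probability at least $0.99$,*
$$
\|T_K-T\|^2_{L^2(\mu)}\le C\sqrt{d/n}\,(\log n)^{3/2}.
$$
*Conversely, for every estimator there is $\nu\in\mathcal C$ for which the squared error is at least $c\sqrt{d/n}\,(\log n)^{-2}$ with probability at least $1/2$.*

The closest statistical result is that of Divol, Niles-Weed and Pooladian [13]. For a Barron class in fixed dimension, with both measures sampled, they obtain the rate $n^{-1/2-1/(d-1)}$ up to logarithms. Their estimator globally optimizes the empirical semi-dual over a prescribed class of smooth potentials. Theorem 5 concerns the iterates of an algorithm, adapts to $B$, and identifies the dependence on $d$ when $d$ grows with $n$.

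## 4 Extensions

**Two samples.** The setting of [1] has $n$ independent observations from each of $\mu$ and $\nu$, with empirical measures $\mu_n$ and $\nu_n$. Let $K_n\to\infty$ arbitrarily slowly. Run Algorithm 1 with source $\tilde\mu_n=\mu_n*N(0,K_n^{-1}I_d)$, target $\nu_n$, $\mathcal Y=\operatorname{supp}\nu_n$ and $\kappa$-informative directions. Among the first $K_n$ iterates, keep one with the smallest $\Delta_k$.

Almost surely, its plan converges weakly to $(\mathrm{id},T)_\#\mu$, and its quadratic cost converges to $W^2$. To see this, note that $W_2(\tilde\mu_n,\mu)\to0$ and $W_2(\nu_n,\nu)\to0$ almost surely, so $W_n:=W_2(\tilde\mu_n,\nu_n)\to W$. Also $M(\tilde\mu_n)\le\sqrt{K_n}$. By Theorem 2, the selected iterate has cost at most $W_n^2$ and $\Delta_k^2\le W_n^2/\sqrt{K_n}$. Now (1) and Lemma 3 below apply. This is the type of consistency sought in Theorem 3 of [1].

**Uninformed directions.** Suppose that the selector in the model of Theorem 3 sees only the past reports, and allow all targets with second moment at most $d$. For each fixed small $\varepsilon$, at least $e^{d/4}/2$ steps are then needed. This follows from the hidden-direction argument of [24, 25].

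Let $\mu=N(0,I_d)$ and $d\nu_v=(1+\sin(\omega\, v\cdot y))\,d\mu$, with $|v|=1$ and $\omega\ge1$. Testing (2) with $e^{-t^2/2}\sin\omega t$ gives $D(\nu_v,\mu)\ge c/\omega$. If $\theta\cdot v=r$, the projected density ratio is $1+e^{-\omega^2(1-r^2)/2}\sin(\omega rt)$. Hence $D_\theta(\nu_v,\mu)\le e^{-\omega^2/4}$ when $r^2\le1/2$.

Take $\omega=c/(3\varepsilon)$, so that $e^{-\omega^2/4}\le\varepsilon/4$, and always report the standard normal distribution function. Each direction excludes at most a fraction $2e^{-d/4}$ of the vectors $v$. After fewer than $e^{d/4}/2$ steps, the transcript is therefore admissible for both $\mu$ and some $\nu_v$. These targets are at least $3\varepsilon$ apart, so the output fails for one of them.

**Open questions.** The factor $\log^2(1/\varepsilon)$ in Theorem 3 remains. It would also be useful to identify classes of targets for which a spectral rule, such as the one in [1], produces $\kappa$-informative directions.

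## A Appendix

### A.1 Proof of Theorem 1

For a potential $u$ and $y\in\mathcal Y$, put
$$
g_u(x,y)=\tfrac12|x-y|^2+u(y)-u^c(x)\ge0 .
$$
For a square-integrable map $S:\mathbb R^d\to\mathcal Y$, put $\operatorname{cost}(S)=\frac12E|X-S(X)|^2$ and
$$
G_u(S)=E\,g_u(X,S(X))=\operatorname{cost}(S)+\langle u,S_\#\mu-\nu\rangle-J(u). \tag{4}
$$
Taking $S=T_u$ and $S=T$ gives
$$
J(u)=\operatorname{cost}(T_u)+\langle u,\rho_u-\nu\rangle,\qquad G_u(T)=W^2/2-J(u). \tag{5}
$$

**Lemma 1.** *If $M<\infty$, then*
$$
D(\rho_u,S_\#\mu)^2\le2M\,G_u(S),\qquad e(T_u,S)^2\le4M\,G_u(S).
$$
*If $T_u$ is $L$-Lipschitz on $\mathbb R^d$, then $\|S-T_u\|^2_{L^2(\mu)}\le2L\,G_u(S)$.*

*Proof.* The formula for $f_u$ as a maximum shows that, for all $x,x'$ and all $y\in\mathcal Y$,
$$
g_u(x,y)\ge f_u(x)-f_u(x')+y\cdot(x'-x). \tag{6}
$$
In the Lipschitz case, the choice $x'=x+(y-T_u(x))/L$ gives $g_u(x,y)\ge|y-T_u(x)|^2/(2L)$. This proves the last claim.

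Fix a unit vector $\theta$ and write $x=z+s\theta$ with $z\perp\theta$. Let $m_z$ be the right derivative of the convex function $s\mapsto f_u(z+s\theta)$, and put
$$
\tau(z,t)=\sup\{r:m_z(r)\le t\}\in[-\infty,\infty].
$$
Let $a=\theta\cdot T_u(x)$ and $b=\theta\cdot S(x)$. Almost everywhere, $a=m_z(s)$. Restricting (6) to the line through $x$ gives
$$
g_u(x,S(x))\ge\sup_{s'}\int_s^{s'}(b-m_z(r))\,dr .
$$
If $a<b$, the right side equals $\int_s^\infty(b-m_z)_+=\int_a^b(\tau(z,t)-s)\,dt$. If $b<a$, it equals $\int_{-\infty}^s(m_z-b)_+=\int_b^a(s-\tau(z,t))\,dt$. The integrands are nonnegative in both cases.

Define $A_t^+=\{x:a\le t<b\}$ and $A_t^-=\{x:b\le t<a\}$. By Tonelli's theorem,
$$
G_u(S)\ge\int\Big(E\big[(\tau-s)1_{A_t^+}\big]+E\big[(s-\tau)1_{A_t^-}\big]\Big)dt .
$$
For fixed $t$, the function $\tau$ depends only on $z$. The definition of $M$ therefore gives $\mu\{0\le\tau-s\le r\}\le Mr$. Consequently
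$$
E\big[(\tau-s)1_{A_t^+}\big]\ge\int_0^\infty\big(\mu(A_t^+)-Mr\big)_+dr=\frac{\mu(A_t^+)^2}{2M}.
$$
The same bound holds for $A_t^-$, so
$$
\int\big(\mu(A_t^+)^2+\mu(A_t^-)^2\big)dt\le2M\,G_u(S).
$$
The two projected distribution functions differ at $t$ by $\mu(A_t^+)-\mu(A_t^-)$. This gives the bound on $D$. Finally,
$$
E|\psi(a)-\psi(b)|\le\int|\psi'(t)|\big(\mu(A_t^+)+\mu(A_t^-)\big)dt,
$$
and Cauchy–Schwarz gives the bound on $e$. ∎

**Proof of Theorem 1.** By (4) and (5),
$$
J(u)+\langle v,\rho_u-\nu\rangle-J(u+v)=G_{u+v}(T_u)\ge0. \tag{7}
$$
This step does not need $M<\infty$. The definitions also give, almost everywhere,
$$
g_{u+v}(x,T_u(x))+g_u(x,T_{u+v}(x))=v(T_u(x))-v(T_{u+v}(x)). \tag{8}
$$
Integrate (8) and apply Lemma 1. With $\delta=D(\rho_u,\rho_{u+v})$, we get
$$
G_{u+v}(T_u)\le\|v\|_R\,\delta-\frac{\delta^2}{2M}\le\frac M2\|v\|_R^2. \tag{9}
$$
The bound on $e(T_u,T)$ is Lemma 1 with $S=T$. ∎

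### A.2 Proof of Theorem 2

**Lemma 2.** *Every iterate satisfies $\langle u_k,\rho_k-\nu\rangle\ge0$.*

*Proof.* Write $u=u_k$. The case $k=0$ is trivial. Otherwise step (d) gives $J(tu)\le J(u)$ for $0<t<1$. By (7),
$$
J(u)\le J(tu)+(1-t)\langle u,\rho_{tu}-\nu\rangle .
$$
Hence $\langle u,\rho_{tu}-\nu\rangle\ge0$. Let $t\uparrow1$ along a sequence. The minimizers $T_{tu}(x)$ obey a common linear growth bound, and each limit point is a minimizer for $u$. So $T_{tu}\to T_u$ almost everywhere, and dominated convergence concludes the proof. ∎

**Lemma 3.** *Let $\pi_k$ be plans whose first marginals converge to $\mu$ in $W_2$. Suppose that their second marginals $\rho_k$ satisfy $D_\theta(\rho_k,\nu)\to0$ in measure on the sphere, and that $\limsup\int|x-y|^2d\pi_k\le W^2$. Then $\pi_k\to(\mathrm{id},T)_\#\mu$ weakly, and $\int|x-y|^2d\pi_k\to W^2$. If $\pi_k=(\mathrm{id},T_k)_\#\mu$, then $T_k\to T$ in $L^2(\mu)$.*

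*Proof.* The plans have bounded second moments. Any subsequence therefore has a further subsequence along which $\pi_k\to\pi$ weakly and $D_\theta(\rho_k,\nu)\to0$ for almost every $\theta$.

By Fatou's lemma, the second marginal of $\pi$ has the same projection as $\nu$ in almost every direction. By continuity of characteristic functions, it equals $\nu$. The cost is lower semicontinuous, so $\pi$ is optimal and the costs converge. Uniqueness of the optimal plan gives the first two claims.

For the last claim, test the plans against $\zeta(x)\cdot y$ with $\zeta$ bounded and continuous. This shows that $T_k\to T$ weakly in $L^2(\mu)$. Since also $\|T_k-\mathrm{id}\|\to\|T-\mathrm{id}\|$, the convergence is strong. ∎

**Proof of Theorem 2.** Part (a) follows from (5) and Lemma 2.

By (2), $\langle v_k,\rho_k-\nu\rangle=\Delta_k^2$ and $\|v_k\|_R\le\Delta_k$. If $M<\infty$, Theorem 1 gives
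$$
J(u_k+\eta v_k)-J(u_k)\ge\eta\Delta_k^2(1-M\eta/2).
$$
So $\eta_k\ge1/M$ whenever $\Delta_k>0$. Step (d) does not decrease $J$. Therefore
$$
J(u_{k+1})-J(u_k)\ge\frac{\eta_k\Delta_k^2}2\ge\frac{\Delta_k^2}{2M}. \tag{10}
$$
Summing and using $0\le J(u_k)\le W^2/2$ proves (c).

For (b), we may assume $W>0$, since otherwise (a) gives $T_k=\mathrm{id}=T$. Fix $\varepsilon>0$. Choose a bounded set $A$ of positive mass, on which $p$ is bounded, with $\mu(A^c)\le\varepsilon^2/(8W)$. The conditional law $\mu(\cdot\mid A)$ has a finite constant $M'$.

By (1) and (a), the oscillation of $v_k$ is at most $\|\psi_k'\|_1\le E|T_k(X)-T(X)|\le2W$. We bound the integral in (7) by applying (9) to the conditional law on $A$, and (8) on $A^c$. This gives
$$
J(u_k+\eta v_k)-J(u_k)\ge\eta\Delta_k^2-\tfrac12M'\eta^2\Delta_k^2-\tfrac14\eta\varepsilon^2 .
$$
If $\Delta_k>\varepsilon$, it follows that $\eta_k\ge1/(2M')$, and $J$ increases by at least $\varepsilon^2/(4M')$. Thus, for any directions,
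$$
\#\{k:\Delta_k>\varepsilon\}\le2M'W^2/\varepsilon^2 .
$$

For informative directions this gives $D(\rho_k,\nu)\to0$. For uniform directions, let $q_k$ be the normalized spherical measure of $\{\theta:D_\theta(\rho_k,\nu)>\varepsilon\}$. Conditioning on the past gives $E\sum_kq_k\le2M'W^2/\varepsilon^2$. So almost surely $q_k\to0$ for every rational $\varepsilon>0$. In both cases Lemma 3 and part (a) complete the proof. ∎

### A.3 Proof of Theorem 3

Throughout this subsection, $d^{-1/2}\le\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ small. In particular $d$ is large. Put
$$
\ell=\log(1/\varepsilon),\qquad\omega^2=8\pi e^{11}\ell,\qquad Q=N(0,\omega^2I_d/d).
$$
Call a probability measure *diffuse* if it has a Lebesgue density $f$ with $\int f^2\le e^{3d}$. Write $\hat f(\xi)=\int e^{i\xi\cdot y}f(y)\,dy$.

**Lemma 4.** *Let $f$ be a diffuse density and $\alpha$ a probability measure on $[1/2,\infty)$. Then*
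$$
Q\Big\{\xi:\int|\hat f(s\xi)|\,d\alpha(s)>\varepsilon\Big\}\le e^{-d}.
$$

*Proof.* Let $q=d/\ell\ge2$ and $q'=q/(q-1)$. In our normalization, the sharp Hausdorff–Young inequality [26] states that
$$
\int|\hat f|^q\le(2\pi)^d\big((q')^{q-1}/q\big)^{d/2}\|f\|_{q'}^q .
$$
We have $(q')^{q-1}\le e$. Jensen's inequality gives
$$
\|f\|_{q'}^q=\Big(\int f\cdot f^{1/(q-1)}\Big)^{q-1}\le\int f^2\le e^{3d}.
$$
For $\xi\sim Q$ and $s\ge1/2$, the density of $s\xi$ is at most $(2d/(\pi\omega^2))^{d/2}$. Hence
$$
E_Q|\hat f(s\xi)|^q\le(8\pi e\ell/\omega^2)^{d/2}e^{3d}=e^{-2d}.
$$
Apply Jensen's inequality in $s$ and then Markov's inequality, noting that $\varepsilon^{-q}=e^d$. ∎

**Lemma 5.** *Let $\mathcal N$ be a finite family of probability measures on $\mathbb R^d$. Suppose that every probability measure on $\mathbb B$ is within $D$-distance $\varepsilon$ of a member of $\mathcal N$. Then $\log|\mathcal N|\ge c\,d^2/(\varepsilon^2\ell)$.*

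*Proof.* We hide about $d/(\varepsilon^2\ell)$ random frequencies in one measure. Any approximation of that measure must reveal order $d$ bits about each of half of them.

*Step 1: test functions.* Let
$$
w(t)=\Big(\frac{\sin(t/(20\omega))}{t/(20\omega)}\Big)^2,\qquad\varphi(t)=w(t)\sin t,\qquad m_\rho(\xi)=\int\varphi(\xi\cdot y)\,d\rho(y).
$$
The function $w$ is the characteristic function of a symmetric triangular law supported in $[-1/2,1/2]$. So $\varphi(t)=\int\sin(st)\,d\alpha(s)$ for a probability measure $\alpha$ on $[1/2,3/2]$. Lemma 4 gives
$$
Q\{|m_\rho|>\varepsilon\}\le e^{-d}\quad\text{for every diffuse }\rho. \tag{11}
$$
Also $\varphi'\in L^1$ and $\|\varphi'\|_2\le C\sqrt\omega$. By (2) and scaling, there is a universal $C_1\ge1$ such that
$$
|m_\rho(\xi)-m_{\rho'}(\xi)|\le C_1\omega\,D(\rho,\rho')\quad\text{for }|\xi|\le2\omega. \tag{12}
$$
Put $\delta=C_1\omega\varepsilon$, $a=36\delta$ and $N=\lfloor d/a^2\rfloor$. For small $\varepsilon_0$ we have $\varepsilon\le\delta\le1/72$ and $N\ge cd/(\varepsilon^2\ell)$.

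*Step 2: a random target.* Let $\lambda$ be the uniform law on $\mathbb B$. For $j\le N$ define
$$
\Pi_j(y)=\prod_{i\le j}\big(1+a\sin(\xi_i\cdot y)\big),\qquad Z_j=\int\Pi_j\,d\lambda,\qquad d\nu^{(j)}=\frac{\Pi_j}{Z_j}\,d\lambda .
$$
Draw $(\xi_1,\dots,\xi_N)$ from the law $P$ with density $Z_N\le2^N$ with respect to $Q^{\otimes N}$. Since $Q$ is symmetric, $P$ is a probability measure, and its first $j$ coordinates have density $Z_j$. The law $P$ is exchangeable.

We have $P(Z_j<e^{-d})\le e^{-d}$ and
$$
E_P\Big[1_{\{Z_j\ge e^{-d}\}}\int(\Pi_j/Z_j)^2d\lambda\Big]\le e^d\,E_{Q^{\otimes j}}\int\Pi_j^2\,d\lambda\le e^d(1+a^2)^j\le e^{2d}.
$$
The ball $\mathbb B$ contains $[-1,1]^d$, so its volume exceeds one. By Markov's inequality, each $\nu^{(j)}$ is diffuse with probability at least $1-2e^{-d}$.

*Step 3: most frequencies are visible.* Call an index $i$ *good* if $|\xi_i|\le2\omega$ and $m_{\nu^{(N)}}(\xi_i)\ge4\delta$. Condition on $\xi_1,\dots,\xi_{N-1}$, suppose that $\nu^{(N-1)}$ is diffuse, and write $[\,\cdot\,]$ for the average in $y$ under it.

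Outside a set of $Q$-measure at most $2e^{-d}+1/50+e^{-d/2}$, a vector $\xi$ satisfies
$$
|[\varphi(\xi\cdot y)]|\le\varepsilon,\qquad|[\cos(2\xi\cdot y)]|\le\varepsilon,\qquad[1_{\{|\xi\cdot y|>20\omega\}}]\le\tfrac18,\qquad|\xi|\le2\omega .
$$
The first two bounds come from Lemma 4. The third follows from $E_Q(\xi\cdot y)^2\le\omega^2$ by two uses of Markov's inequality. The fourth is Gaussian concentration.

Since $w\ge0$ everywhere and $w\ge0.7$ on $[-20\omega,20\omega]$, such a $\xi$ satisfies
$$
[\varphi(\xi\cdot y)\sin(\xi\cdot y)]\ge0.7\Big(\frac{1-\varepsilon}2-\frac18\Big)\ge\frac14 .
$$
If $\xi_N$ is such a vector, then
$$
m_{\nu^{(N)}}(\xi_N)=\frac{[\varphi(\xi_N\cdot y)]+a[\varphi(\xi_N\cdot y)\sin(\xi_N\cdot y)]}{1+a[\sin(\xi_N\cdot y)]}\ge\frac{9\delta-\varepsilon}2\ge4\delta .
$$

The conditional density of $\xi_N$ with respect to $Q$ is $Z_N/Z_{N-1}\le2$. So the index $N$ fails to be good with probability at most
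$$
2e^{-d}+2\big(2e^{-d}+1/50+e^{-d/2}\big)\le0.1 .
$$
By exchangeability, the same holds for every index. Let $\mathcal E$ be the event that $\nu^{(N)}$ is diffuse and that at least $N/2$ indices are good. Markov's inequality gives $P(\mathcal E)\ge0.8-2e^{-d}\ge1/2$.

*Step 4: counting.* For each $\rho\in\mathcal N$ that lies within $\varepsilon$ of some diffuse measure, put
$$
S_\rho=\{\xi:|\xi|\le2\omega,\ m_\rho(\xi)\ge3\delta\}.
$$
By (11) and (12), $Q(S_\rho)\le e^{-d}$. On $\mathcal E$, some such $\rho$ is within $\varepsilon$ of $\nu^{(N)}$, and (12) shows that $S_\rho$ contains $\xi_i$ for every good $i$.

Take a union bound over $\rho$ and over the set of good indices, and use $P\le2^NQ^{\otimes N}$. We obtain
$$
\tfrac12\le|\mathcal N|\,4^Ne^{-dN/2}.
$$
Hence $\log|\mathcal N|\ge cdN$, which is the claim. ∎

**Proof of Theorem 3.** (b) We first construct a finite set $\mathcal H$ of reports. Take a distribution on $[-\sqrt d,\sqrt d]$. Move its mass down to a grid of mesh $(\varepsilon/8)^2$ starting at $-\sqrt d$. Then round its distribution function down to multiples of $1/m$, where $m=\lceil8(2\sqrt d)^{1/2}/\varepsilon\rceil$.

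Each operation changes the distribution function by at most $\varepsilon/8$ in $L^2$. The result consists of $m$ equal atoms on the grid. Since $\varepsilon\ge d^{-1/2}$, the set $\mathcal H$ of possible results satisfies
$$
\log|\mathcal H|\le m\log(1+128\sqrt d/\varepsilon^2)\le Cd .
$$
With reports in $\mathcal H$, there are at most $(2|\Theta||\mathcal H|)^K$ transcripts. The corresponding measures $\widehat T_\#\mu$ form a family as in Lemma 5. This proves (b).

(a) Take $\mathcal Y=\mathbb B$ and $r=\varepsilon^2/32$. Let $\Theta$ consist of the vectors $z/|z|$ with $z\in(r/\sqrt d)\mathbb Z^d$ and $0<|z|\le2$. A volume comparison gives $|\Theta|\le(C/r)^d$.

The selector stops as soon as $D(\rho_k,\nu)\le\varepsilon$. Otherwise some unit vector $\theta$ has $D_\theta(\rho_k,\nu)>\varepsilon$. Round its coordinates to the lattice independently and without bias, obtaining $z$. Then $|z-\theta|\le r$, and each coordinate has variance at most $r^2/(4d)$. Hence some outcome satisfies
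$$
\int|(z-\theta)\cdot y|\,d(\rho_k+\nu)\le r .
$$
By (1), $D_z(\rho_k,\nu)\ge\varepsilon-\sqrt{2r}=3\varepsilon/4$. The direction $\theta_k=z/|z|$ then has $D_{\theta_k}=|z|^{-1/2}D_z\ge\varepsilon/2$.

Given the report $H_k$, add to $u_k$ the ridge function along $\theta_k$ with derivative $(H_k-F_{\rho_k,\theta_k})/M$. This update depends only on the transcript. Theorem 1 and (2) give
$$
J(u_{k+1})-J(u_k)\ge\frac{\|F_{\nu,\theta_k}-F_{\rho_k,\theta_k}\|_2^2-\|H_k-F_{\nu,\theta_k}\|_2^2}{2M}\ge\frac{3\varepsilon^2}{32M}.
$$
We have $J(0)\ge0$, $J\le W^2/2\le d$ and $M=(2\pi)^{-1/2}$. So there are at most $32Md/(3\varepsilon^2)\le5d/\varepsilon^2$ steps. ∎

### A.4 Proof of Theorem 4

Put $a_k=J(h)-J(u_k)$. By (7) and Lemma 2,
$$
a_k\le\langle h-u_k,\rho_k-\nu\rangle\le\langle h,\rho_k-\nu\rangle\le\|h\|_R\,D(\rho_k,\nu)\le\|h\|_R\Delta_k/\kappa. \tag{13}
$$
We may assume $a_k>0$. Then $\|h\|_R>0$, and $a_j>0$ for all $j\le k$. With $\gamma=\kappa^2/(2M\|h\|_R^2)$, inequalities (10) and (13) give $a_{j+1}\le a_j-\gamma a_j^2$ for $j<k$. Hence $1/a_{j+1}\ge1/a_j+\gamma$, and $a_k\le1/(\gamma k)$.

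Under Assumption 1, (5) gives $J(h)=W^2/2$. The next two claims then follow from this bound and Theorem 1. Finally, by (4) and Theorem 2(a),
$$
G_h(T_k)=\operatorname{cost}(T_k)-W^2/2+\langle h,\rho_k-\nu\rangle\le B\,D(\rho_k,\nu).
$$
The Lipschitz case of Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 5

**Lemma 6.** *Suppose that $n\ge d$ and that the covariance matrix of $\nu$ is at most $\sigma^2I_d$. With probability at least $0.99$, the empirical measure $\nu_n$ satisfies $D(\nu_n,\nu)^2\le C\sigma d\log n/n$.*

*Proof.* By translation we may assume that $\nu$ is centered. We use the relative Vapnik–Chervonenkis inequalities [27, Theorem 5.1]. For half-spaces, they state that with probability at least $0.995$,
$$
(\nu_n(H)-\nu(H))^2\le\frac{Cd\log n}n\,\big(\nu_n(H)+\nu(H)\big)\quad\text{for all half-spaces }H .
$$
Apply this to $\{\theta\cdot y>t\}$ for $t\ge0$ and to $\{\theta\cdot y\le t\}$ for $t<0$, and integrate in $t$. This gives
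$$
D_\theta(\nu_n,\nu)^2\le\frac{Cd\log n}n\int|\theta\cdot y|\,d(\nu_n+\nu).
$$
Symmetrization and contraction give $E\sup_\theta\int|\theta\cdot y|\,d\nu_n\le\sigma+2\sigma\sqrt{d/n}\le3\sigma$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 5(a).** The objective for the target $\hat\nu$ is $\hat J(u)=J(u)+\langle u,\nu-\hat\nu\rangle$. Hence
$$
|\hat J(u)-J(u)|\le\varepsilon\|u\|_R/4 .
$$
The stopping time $K$ is finite by Theorem 2(c). Put $s=\sum_{k<K}\eta_k\Delta_k$, so that $\|u_K\|_R\le s$. We first bound $s$.

Let $a_k=\hat J(h)-\hat J(u_k)$. For $k<K$, the stopping rule and (13) give $\Delta_k\ge\max(\varepsilon,\kappa a_k/B)$. By (10), $\eta_k\Delta_k\le2(a_k-a_{k+1})/\Delta_k$. Therefore
$$
s\le2\int_{a_K}^{a_0}\frac{da}{\max(\varepsilon,\kappa a/B)} .
$$

Since $J(h)\ge J(u_K)$, the lower limit satisfies $a_K\ge-\varepsilon(B+s)/4$. For the upper limit, Lemma 1, (5) and (7) give
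$$
D(\rho_0,\nu)^2\le2M\big(J(h)-J(0)\big)\le2MB\,D(\rho_0,\nu).
$$
Thus $a_0\le B\,D(\rho_0,\hat\nu)\le B(2MB+\varepsilon/4)$.

Splitting the integral at $0$ and at $B\varepsilon/\kappa$ yields $s\le(B+s)/2+2B\Lambda/\kappa$. So $s\le5B\Lambda/\kappa$. Each term of $s$ is at least $\varepsilon/M$, which gives the bound on $K$.

Theorem 2(a), applied to $\hat\nu$, gives $\operatorname{cost}(T_K)\le\hat J(u_K)\le W^2/2+\varepsilon s/4$. Consequently
$$
\operatorname{cost}(T_K)-\frac{W^2}2\le\frac r2,\qquad\langle h,\rho_K-\nu\rangle\le B\Big(\frac\varepsilon\kappa+\frac\varepsilon4\Big)\le\frac r2 .
$$
By (4), the two left sides add up to $G_h(T_K)\ge0$. So $G_h(T_K)\le r$ and $|\operatorname{cost}(T_K)-W^2/2|\le r/2$. Lemma 1 gives the remaining claims. ∎

**Proof of Theorem 5(b).** By the Gaussian Poincaré inequality, every $\nu\in\mathcal C$ has covariance at most $4I_d$. The upper bound then follows from Lemma 6 and part (a), because $\Lambda\le C\log n$. We prove the lower bound with Fano's inequality.

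*Step 1: the hypotheses.* Put $N=\lceil\sqrt{n/d}\,\rceil$, $\omega^2=C_0\log n$ with $C_0$ large, and $\varphi(t)=e^{-t^2/2}\sin\omega t$. Greedy packing gives a set $V$ of at least $e^{d/8}/2$ unit vectors with $|\theta\cdot\theta'|\le1/2$ for distinct members.

Choose $N$ disjoint blocks in $V$, each of size $q\ge e^{d/10}$, and consider sets with one vector from each block. The Gilbert–Varshamov bound gives a family $\mathcal A$ of such sets with $|A\triangle A'|\ge N$ for distinct members and
$$
|\mathcal A|\ge q^{N/2}2^{-N}\ge e^{cNd}.
$$
For a small universal $b>0$, define
$$
h_A(y)=\frac b{N\omega^2}\sum_{\theta\in A}\varphi(\theta\cdot y),\qquad\nu_A=\rho_{h_A}.
$$

For $j\le2$ we have $|\varphi^{(j)}(t)|\le C\omega^je^{-t^2/4}$. So $\|h_A\|_R$, $|\nabla h_A|$, $|y\cdot\nabla h_A|$ and the nuclear norm of $\nabla^2h_A$ are all at most $Cb$. For small $b$, the map $T_{h_A}=(\mathrm{id}+\nabla h_A)^{-1}$ is therefore 2-Lipschitz, $\nu_A\in\mathcal C$, and
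$$
\frac{d\nu_A}{d\mu}=\exp\big(-y\cdot\nabla h_A-\tfrac12|\nabla h_A|^2\big)\det(I+\nabla^2h_A)\in[\tfrac12,2]. \tag{14}
$$

*Step 2: near orthogonality.* For distinct $\theta,\theta'\in V$ and $j\le2$,
$$
\big|E\,\varphi^{(j)}(\theta\cdot X)\,\varphi^{(j)}(\theta'\cdot X)\big|\le C\omega^4e^{-\omega^2/3}\le\frac1{16N}. \tag{15}
$$
To see this, multiply the joint density of $(s,t)=(\theta\cdot X,\theta'\cdot X)$ by $e^{-(s^2+t^2)/2}$. The result is a multiple, at most one, of a Gaussian density with covariance eigenvalues in $[1/3,3/5]$. The expectation is a sum of four integrals of this function against $e^{i\omega(\pm s\pm t)}$ times a polynomial in $(s,t,\omega)$ of degree at most four. The Gaussian Fourier transform gives the first inequality, and the choice of $C_0$ gives the second.

We also have $E\varphi(\theta\cdot X)=0$ and $E\varphi(\theta\cdot X)^2=(1-e^{-2\omega^2/3})/(2\sqrt3)\ge1/4$.

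*Step 3: information.* By the bounds in (14), the two relative entropies between $\nu_A$ and $\mu$ are comparable. Use Gaussian integration by parts, the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$, and (15). They give
$$
\mathrm{KL}(\nu_A\,|\,\mu)\le C\,\mathrm{KL}(\mu\,|\,\nu_A)\le C\,E\big[|\nabla h_A(X)|^2+\|\nabla^2h_A(X)\|_F^2\big]\le\frac{Cb^2}N .
$$
For $n$ observations the relative entropy is at most $Cb^2n/N\le Cb^2Nd$. For small $b$ and large $d$, Fano's inequality shows that every rule for identifying $A$ errs with probability at least $1/2$ for some $A\in\mathcal A$.

*Step 4: separation.* Put $y=T_{h_A}(x)$ and $y'=T_{h_{A'}}(x)$. The identity $y+\nabla h_A(y)=y'+\nabla h_{A'}(y')$ implies $|\nabla(h_A-h_{A'})(y)|\le\frac32|y-y'|$. By (14), the Poincaré inequality and (15),
$$
\|T_{h_A}-T_{h_{A'}}\|^2_{L^2(\mu)}\ge c\,E|\nabla(h_A-h_{A'})(X)|^2\ge c\operatorname{Var}\big((h_A-h_{A'})(X)\big)\ge\frac{c\,b^2}{N\omega^4}.
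$$
The right side is at least $c\sqrt{d/n}\,(\log n)^{-2}$. An estimator whose error is below half the minimal distance identifies $A$. Step 3 therefore proves the lower bound. ∎
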